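# On the Minimax Optimality of Procrastination for EV Fleets, Storage, and Flexible Demand under Flat Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract**—A prosumer under net energy metering (NEM) schedules any number of electric vehicles (EVs) with deadlines, one finite battery, and price-elastic loads against unpredictable renewable generation. We assume a flat tariff with retail rate $\pi^+$ and sell rate $\pi^-\in(0,\pi^+)$, and a battery salvage value that lies between these rates after losses. We determine exactly the largest share of an oracle's surplus gain that a causal policy can guarantee over all such systems. The share depends only on $\pi^+/\pi^-$ and is about $0.693$ when this ratio is $2.5$. A deterministic, forecast-free policy attains it on every sample path, for every battery capacity and power rating, with or without losses. The policy averages myopic threshold rules and postpones grid purchases for EVs. Conversely, systems with a lossless battery, a large fleet, and Markov generation of known law hold every causal policy arbitrarily close to this share. When household loads are inelastic, the exact share is $(\pi^++\pi^-)/(2\pi^+)$, and a single greedy rule attains it.

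**Index Terms**—EV charging, energy storage, net energy metering, competitive analysis, online matching.

## I. Introduction

We study how much of the value of behind-the-meter generation and storage can be secured without knowing the future. An energy management system serves EVs and flexible loads from renewables, a battery, and the grid. Under NEM, exported energy earns less than imported energy costs, so the value of renewable energy depends on where it is sent.

Each destination carries a risk. Energy given to an EV displaces no purchase if later sunshine would have filled that EV anyway. Energy given to a flexible load may be needed later for a better use. Energy held in the battery takes up room that the next surplus could have used.

The stochastic dynamic program that balances these risks needs a probability model, and its dimension grows with the fleet. We show that the worst-case version has an explicit solution.

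### A. Related works

Our starting point is the work of Jeon, Tong, and Zhao [1] on one EV with independent renewables. They derive a procrastination threshold policy and a myopic battery rule. As in [2], the myopic rule is proved optimal when the state-of-charge (SoC) limits never bind. For binding limits, its gap to an oracle is measured by simulation. Later papers treat Markov generation [3] and many EVs under a flat tariff [4], both without storage. The performance guarantee in [4] is asymptotic in community size and assumes light traffic. That causal scheduling of several deferrable loads cannot always match an oracle was shown in [5].

For storage alone, greedy operation is optimal when all demand has the same value [6]. Lemma 1 is a version of this fact, which we prove in the form needed here. Competitive ratios for storage under varying prices appear in [7]–[9], and [9] uses virtual stores. Competitive EV pricing and scheduling is studied in [10]. We know of no exact ratio for a model that combines deadlines, finite storage, and elastic demand.

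Several ideas come from online algorithms. Averaging reservation-price rules is a method of one-way trading [11]. Procrastination plays for us the role that free disposal plays in [12], and Lemma 2 adapts the usual charging argument for greedy matching. The converse builds on the triangular instance of [13]; online problems with interval neighborhoods are studied in [14], [15]. Gamlath et al. [16] proved that $1/2$ is optimal for matching under unrestricted edge arrivals, and Corollary 1 strengthens their theorem.

### B. Summary of results and contributions

All theorems concern a flat tariff, one battery, EVs that do not discharge, and the price condition (2).

First, we give a causal policy that meets every deadline and earns an explicit share $c_\star$ of the oracle's gain on every sample path (Theorem 1). The SoC limits may bind arbitrarily often, and no probability model is used.

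Second, we prove that $c_\star$ cannot be improved over this class of systems (Theorem 2). This holds even if generation is the only unknown and its law is given, so it also limits the exact dynamic program. The hard systems have a lossless battery, many EVs, and correlated generation.

Third, we find the exact share when loads are inelastic and when there are no EVs (Theorem 3).

We write $[x]^+=\max\{x,0\}$. All proofs are in Appendix A.

## II. Problem Formulation

Time is indexed by $t=0,\dots,T-1$.

### A. EV charging, consumption, and storage model

*a) Generation:* The renewable output $r_t\ge0$ is arbitrary and is observed at the start of interval $t$.

*b) EVs:* On connection, EV $i$ announces its demand $Y_i$, deadline, and charger limit $\bar v_i$. Let $\bar v_{it}=\bar v_i$ while it is connected and $\bar v_{it}=0$ otherwise. We assume $Y_i\le\sum_t\bar v_{it}$. Charging satisfies $0\le v_{it}\le\bar v_{it}$ and $\sum_tv_{it}\le Y_i$. The remaining demand is $y_{it}=Y_i-\sum_{t'<t}v_{it'}$, and $V_t=\sum_iv_{it}$.

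*c) Consumption:* Total household consumption $d_t\in[0,\bar d_t]$ has a continuous concave utility $U_t$, known by interval $t$. Let $l_t(\xi)$ be the smallest maximizer of $U_t(d)-\xi d$. It is nonincreasing in $\xi$. Loads are *inelastic* if each $l_t$ is constant on $(\pi^-,\pi^+)$.

*d) Storage:* The battery operation $e_t\in[-\underline e,\bar e]$ and the SoC $s_t\in[0,B]$ satisfy

$$s_{t+1}=s_t+\eta_c[e_t]^+-[-e_t]^+/\eta_d, \tag{1}$$

where $\eta_c,\eta_d\in(0,1]$ and $s_0$ is given. We call $u_t=r_t-e_t$ the *local output*.

### B. NEM tariff model

Net consumption $z_t=d_t+V_t-u_t$ is billed $P(z_t)=\max\{\pi^+z_t,\pi^-z_t\}$. Unserved EV demand costs $\alpha$ per unit, and terminal SoC earns $\beta$ per unit. Throughout, we assume the flat-tariff analogue of the price ordering in [1]:

$$0<\pi^-<\pi^+\le\alpha,\qquad \pi^-\le\eta_c\beta,\qquad \beta/\eta_d\le\pi^+. \tag{2}$$

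Put $\Delta=\pi^+-\pi^-$ and $b=\pi^-/\Delta$.

### C. Co-optimization against an oracle

Without generation or storage, the best surplus is

$$S^0=\sum_t\max_d\{U_t(d)-\pi^+d\}-\pi^+\sum_iY_i.$$

The *gain* of a schedule is

$$G=\sum_t\big[U_t(d_t)-P(z_t)\big]-\alpha\sum_iy_{iT}+\beta s_T-S^0. \tag{3}$$

The oracle knows all inputs in advance and attains the maximum gain $G^o$. Any schedule may charge the battery from the grid or export from it.

A causal, possibly randomized, policy is *$c$-competitive* if $\mathbb E\,G\ge c\,G^o$ on every instance. When $S^0\ge0$, the relative surplus gap used in [1] is then at most $1-c$.

## III. Procrastination Policy

We first remove the obligation to finish charging. A *plan* is a feasible pair $(e,v)$ of battery and EV decisions, which may leave EV demand unserved. Define

$$F_t(u,V)=\pi^-u+\int_{\pi^-}^{\pi^+}\min\{u,\,l_t(\xi)+V\}\,d\xi,\qquad
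\Phi(e,v)=\sum_tF_t(u_t,V_t)+\beta s_T. \tag{4}$$

Each $F_t$ is jointly concave and nondecreasing in both arguments. Let $\tau_{it}=\sum_{t'>t}\bar v_{it'}$, which is the flat-tariff procrastination threshold of [1].

**Proposition 1 (Completion by procrastination).** *Every schedule satisfies $G\le\Phi(e,v)$. Conversely, given a plan $(e,\hat v)$, keep $e$ and set*

$$v_{it}=\max\{\hat v_{it},\,y_{it}-\tau_{it}\},\qquad
d_t=\operatorname{proj}_{[l_t(\pi^+),\,l_t(\pi^-)]}(u_t-V_t). \tag{5}$$

*This schedule is feasible, completes every EV, and has $G\ge\Phi(e,\hat v)$.*

Rule (5) is causal, and it adds charging only when a deadline forces it. It therefore suffices to build a causal plan with large $\Phi$.

## IV. Minimax Optimal Prosumer Decisions

For each reservation price $\mu\in[\pi^-,\pi^+)$, we simulate a myopic rule $\mathcal M_\mu$. The rule sees the full generation $r_t$ and has its own copy of the battery, started at $s_0$. It gives EV $i$ an *allowance* $\kappa(\mu)Y_i$, where

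$$\kappa(\mu)=\frac{\mu-\pi^-}{\pi^+-\mu}.$$

The allowance may exceed $Y_i$, since the rule is only simulated. In interval $t$, the rule forms requests and a target:

$$q_{it}=\min\Big\{\bar v_{it},\ \kappa(\mu)Y_i-\sum_{t'<t}v^\mu_{it'}\Big\},\qquad
D_t=l_t(\mu)+\sum_iq_{it}. \tag{6}$$

Its battery operation $e^\mu_t$ is the projection of $r_t-D_t$ on

$$\big[-\min\{\underline e,\eta_ds^\mu_t\},\ \min\{\bar e,(B-s^\mu_t)/\eta_c\}\big].$$

If $\eta_c\eta_d\mu<\pi^-$, charging is *disabled* and the upper endpoint is replaced by $0$. In either case $u^\mu_t\ge0$. The EVs receive $V^\mu_t=\min\{u^\mu_t,\sum_iq_{it}\}$, split in proportion to their requests.

The policy averages these rules. Let $(a,\bar p)\in(0,1)^2$ solve

$$\bar p=1-(1-a)\exp(-a/b),\qquad
\ln\frac{\bar p}{a}+\frac{1-\bar p}{\bar p}=1+\frac ab, \tag{7}$$

and set

$$c_\star=\frac{b}{a+b},\qquad \bar\mu=\pi^-+\Delta\bar p.$$

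The solution exists and is unique. Indeed, the first equation makes $\bar p\in(a,1)$ increasing in $a$. The left side of the second equals $\int_a^1dp/\min\{p,\bar p\}$, which decreases continuously from $\infty$ to $0$.

Let $w$ have density $c_\star/(\mu-\pi^-)$ on $[\pi^-/c_\star,\bar\mu)$ and an atom of mass $c_\star(1-\bar p)/\bar p$ at $\bar\mu$. Equations (7) say exactly that $\int\kappa\,dw=1$ and $\int dw=1$. Thus the rules together use one copy of each EV's demand and one battery.

**Algorithm 1** (Appendix B) steers the real SoC along $\int s^\mu_t\,dw$, plans $\hat v_{it}=\int v^\mu_{it}\,dw$, and applies (5).

**Theorem 1 (Pathwise guarantee).** *Under (2), Algorithm 1 completes every EV and satisfies $G\ge c_\star G^o$ on every instance. For any $\epsilon>0$, a version that simulates at most $2+1/(c_\star\ln(1+\epsilon))$ rules is $c_\star/(1+\epsilon)$-competitive.*

In each interval, a rule needs one evaluation of $l_t$ and work linear in the number of connected EVs.

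**Theorem 2 (Minimax optimality).** *For any $0<\pi^-<\pi^+$ and $\epsilon>0$, there is a system with random generation in which every causal policy has*

$$\mathbb E\,G\le(c_\star+\epsilon)\,\mathbb E\,G^o,\qquad \mathbb E\,G^o>0.$$

*Its battery is lossless. All EVs are connected at time $0$, and the time-varying utilities are known in advance. Generation is a time-inhomogeneous finite Markov chain of known law. Hence $c_\star$ is the optimal competitive ratio for the model of Section II.*

In the hard system, generation comes in pulses that fill the battery. Valuable loads, and EVs unlikely to receive later sunshine, can absorb energy only slowly. The controller must decide how quickly to empty the battery without knowing when the next pulse will come.

**Theorem 3 (Two subclasses).** *Assume (2).*

1. *Over all systems with inelastic loads, the optimal ratio is $(\pi^++\pi^-)/(2\pi^+)$. It is attained by the single rule $\mathcal M_\mu$ with $\mu=(\pi^++\pi^-)/2$, followed by (5).*
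2. *Over all systems without EVs, the optimal ratio is $c_0=b/(a_0+b)$, where $\ln(1/a_0)=1+a_0/b$.*

In part 1, $\kappa(\mu)=1$. The rule serves all present demand from local energy, stores the surplus unless losses are too large, and procrastinates on purchases. In part 2, $c_0$ is the one-way trading constant of [11], which here survives replenishment, losses, and power limits.

The construction also applies to online matching, where $1-1/e$ is achievable if each arriving vertex shows all its edges at once [13].

**Corollary 1.** *In online bipartite matching with irrevocable edge arrivals, no randomized or fractional algorithm has a constant competitive ratio above $1/2$, even if the edges of each left vertex arrive consecutively.*

The flat retail rate cannot simply be dropped. Consider two intervals with retail rates $\pi^+_{\rm off}<\pi^+_{\rm on}\le\alpha$, no battery, $r_0=0$, and one EV with $Y=\bar v=1$. Measure gain from the best surplus without generation. If $r_1=0$, then $G^o=0$, so a competitive policy must buy the whole demand at $t=0$. If $r_1=1$, that policy gains $\pi^-$ while the oracle gains $\pi^+_{\rm off}$. No ratio above $\pi^-/\pi^+_{\rm off}$ is therefore possible.

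## V. Numerical Results

The table evaluates the formulas above; no simulation is involved.

| $\pi^+/\pi^-$ | Full model, $c_\star$ | Inelastic loads | No EVs, $c_0$ |
|---|---|---|---|
| 2 | 0.747 | 0.750 | 0.782 |
| 2.5 | 0.693 | 0.700 | 0.726 |
| 4 | 0.601 | 0.625 | 0.624 |
| 10 | 0.469 | 0.550 | 0.476 |

For households with at most one EV, the optimal ratio lies between $c_\star$ and $c_0$. At these tariffs, the guarantee of Algorithm 1 is thus within $0.04$ of the best possible for that class as well.

## VI. Conclusion

Under flat NEM and condition (2), procrastination applied to an average of myopic rules is minimax optimal for an EV fleet, one finite battery, and flexible loads. The guarantee holds for each system, whereas tightness is a worst-case statement that uses large fleets and widely separated time scales. We have not determined the exact ratio for a fixed positive fleet size, a fixed efficiency below one, or independent generation.

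## References

[1] M. Jeon, L. Tong, and Q. Zhao, "On the optimality of procrastination policy for EV charging under net energy metering," arXiv:2304.04076, 2023.

[2] A. S. Alahmed, L. Tong, and Q. Zhao, "Co-optimizing distributed energy resources in linear complexity under net energy metering," arXiv:2208.09781, 2022.

[3] M. Jeon, L. Tong, and Q. Zhao, "Joint scheduling of deferrable and nondeferrable demand with colocated stochastic supply," arXiv:2507.09794, 2025.

[4] M. Jeon, L. Tong, and Q. Zhao, "Threshold pricing for distributed scheduling of flexible demands in energy communities," arXiv:2608.27174, 2026.

[5] A. Subramanian et al., "Real-time scheduling of deferrable electric loads," *Proc. American Control Conference*, 2012.

[6] H.-I. Su and A. El Gamal, "Modeling and analysis of the role of energy storage for renewable integration: Power balancing," *IEEE Trans. Power Systems*, vol. 28, 2013.

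[7] C.-K. Chau, G. Zhang, and M. Chen, "Cost minimizing online algorithms for energy storage management with worst-case guarantee," arXiv:1511.07559, 2015.

[8] L. Yang, M. H. Hajiesmaili, H. Yi, and M. Chen, "Online offering strategies for storage-assisted renewable power producer in hour-ahead market," arXiv:1612.00179, 2016.

[9] L. Yang et al., "Online inventory management with application to energy procurement in data centers," arXiv:1901.04372, 2019.

[10] R. Bostandoost, B. Sun, C. Joe-Wong, and M. Hajiesmaili, "Near-optimal online algorithms for joint pricing and scheduling in EV charging networks," arXiv:2301.06087, 2023.

[11] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[12] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál, "Online ad assignment with free disposal," *Proc. WINE*, 2009.

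[13] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," *Proc. STOC*, 1990.

[14] T. Ebenlendr and J. Sgall, "A lower bound for scheduling of unit jobs with immediate decision on parallel machines," *Proc. WAOA*, 2008.

[15] Y. Feng, Z. G. Tang, K. Wang, and X. Wu, "Online matching in convex bipartite graphs," arXiv:2609.05057, 2026.

[16] B. Gamlath, M. Kapralov, A. Maggiori, O. Svensson, and D. Wajc, "Online matching with general arrivals," arXiv:1904.08255, 2019.

## Appendix A: Proofs

### A. Proof of Proposition 1

Let $U_t^*(\xi)=\max_d\{U_t(d)-\xi d\}$. This function is convex, with derivative $-l_t(\xi)$ almost everywhere. For $x\in\mathbb R$ and $\xi\in[\pi^-,\pi^+]$, the inequality $P(z)\ge\xi z$ gives

$$U_t(d)-P(d-x)\le U_t^*(\xi)+\xi x.$$

Equality holds when $d$ is the projection of $x$ on $[l_t(\pi^+),l_t(\pi^-)]$, for a suitable $\xi$. Take $\xi=\pi^+$ if $x\le l_t(\pi^+)$, take $\xi=\pi^-$ if $x\ge l_t(\pi^-)$, and otherwise take a supergradient of $U_t$ at $x$. Since $l_t$ is nonincreasing,

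$$\max_d\{U_t(d)-P(d-x)\}-U_t^*(\pi^+)
=\min_{\xi\in[\pi^-,\pi^+]}\Big\{\xi x+\int_\xi^{\pi^+}l_t\Big\}=F_t(x,0).$$

Also $F_t(u-V,0)+\pi^+V=F_t(u,V)$. Substituting in (3) yields

$$G\le\Phi(e,v)-(\alpha-\pi^+)\sum_iy_{iT},$$

with equality under the consumption rule in (5). This proves the first claim.

Now fix EV $i$. Before the first $t$ with $y_{it}-\tau_{it}>\hat v_{it}$, rule (5) follows $\hat v$ and preserves $0\le y_{it}\le\tau_{it}+\bar v_{it}$. At that $t$, it charges at most $\bar v_{it}$ and leaves $y_{i,t+1}=\tau_{it}$. Afterwards it charges at the limit in every interval. Whether or not such a $t$ exists, the schedule is feasible and $0\le y_{iT}\le\tau_{i,T-1}=0$. Since $v\ge\hat v$, we get $G=\Phi(e,v)\ge\Phi(e,\hat v)$. ∎

### B. Performance of one myopic rule

Fix $\mu$ and put $\beta_\mu=\min\{\beta,\eta_d\mu\}$.

**Lemma 1.** *For any fixed targets $(D_t)$, the battery rule of $\mathcal M_\mu$ maximizes*

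$$J(e)=\sum_t\big[\pi^-u_t+(\mu-\pi^-)\min\{u_t,D_t\}\big]+\beta_\mu s_T$$

*over all feasible battery schedules.*

*Proof.* Let $\lambda^+=\eta_d\mu$ and $\lambda^-=\min\{\pi^-/\eta_c,\lambda^+\}$. By (2), $\lambda^-\le\beta_\mu\le\lambda^+$.

Let $C_t(\delta)$ be minus the $t$-th summand, as a function of the SoC increment $\delta$. Its slope is the product of two factors. The first is $\pi^-$ where $e<r_t-D_t$ and $\mu$ where $e>r_t-D_t$. The second is $\eta_d$ for $\delta<0$ and $1/\eta_c$ for $\delta>0$.

Compare the rule $e$ with any feasible $e'$. Put $\sigma_t=s'_t-s_t$ and $\Psi(\sigma)=\max\{\lambda^+\sigma,\lambda^-\sigma\}$. We claim

$$\Psi(\sigma_{t+1})-\Psi(\sigma_t)\le C_t(\delta'_t)-C_t(\delta_t). \tag{8}$$

Suppose $\delta'_t>\delta_t$. Then the rule is below its charging power limit.

- If $s_{t+1}<B$, then either $e_t\ge r_t-D_t$, or $e_t=0$ with charging disabled. In both cases $C_t$ has slope at least $\lambda^+$ to the right of $\delta_t$, while $\Psi$ has slope at most $\lambda^+$.
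- If $s_{t+1}=B$, then $\delta_t\ge0$ and $\sigma_t<\sigma_{t+1}\le0$. The relevant slope of $\Psi$ is $\lambda^-$, and that of $C_t$ is at least $\lambda^-$.

Suppose $\delta'_t<\delta_t$. Then the rule is not at its discharging power limit.

- If $s_{t+1}>0$, then $e_t\le r_t-D_t$, and $\delta_t\le0$ if charging is disabled. So $C_t$ has slope at most $\lambda^-$ to the left of $\delta_t$, while $\Psi$ has slope at least $\lambda^-$.
- If $s_{t+1}=0$, then $\delta_t\le0$ and $\sigma_t>\sigma_{t+1}\ge0$. The relevant slope of $\Psi$ is $\lambda^+$, and that of $C_t$ is at most $\lambda^+$.

Each case gives (8). Summing over $t$ gives $J(e')-J(e)\le\beta_\mu\sigma_T-\Psi(\sigma_T)\le0$. ∎

**Lemma 2.** *For every plan $(e',v')$,*

$$\Phi(e^\mu,v^\mu)\ge\sum_t\big[\pi^-u'_t+(\mu-\pi^-)\min\{u'_t,\,l_t(\mu)+V'_t\}\big]+\beta_\mu s'_T. \tag{9}$$

*Proof.* Let $Q$ be the set of EVs whose allowance is exhausted by the end. Define

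$$\tilde D_t=D_t+\sum_{i\notin Q}(\bar v_{it}-q_{it}).$$

If $\tilde D_t>D_t$, some $i\notin Q$ requested its whole remaining allowance and did not receive it. Then $u^\mu_t<D_t$, so $e^\mu_t$ is at its lower endpoint. Hence replacing $D$ by $\tilde D$ changes neither $e^\mu_t$ nor $\min\{u^\mu_t,D_t\}$. Let $\tilde J$ be the objective of Lemma 1 with targets $\tilde D$.

Split the integral in (4) at $\mu$. For $\xi\le\mu$, the integrand is at least $\min\{u^\mu_t,l_t(\mu)+V^\mu_t\}=\min\{u^\mu_t,D_t\}$. For $\xi>\mu$, it is at least $V^\mu_t$. Therefore

$$\Phi(e^\mu,v^\mu)\ge\tilde J(e^\mu)+(\pi^+-\mu)\,\kappa(\mu)\sum_{i\in Q}Y_i
\ge\tilde J(e')+(\mu-\pi^-)\sum_t\sum_{i\in Q}v'_{it},$$

where the last step uses Lemma 1 and $\sum_tv'_{it}\le Y_i$. Since $l_t(\mu)+V'_t\le\tilde D_t+\sum_{i\in Q}v'_{it}$, inequality (9) follows. ∎

### C. Proof of Theorem 1

**Proposition 2.** *Let $c\in[\pi^-/\pi^+,1]$ and $I=[\pi^-/c,\pi^+)$. Let $\mu(\xi)\in(\pi^-,\xi]$ be measurable on $I$, with*

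$$\int_I\frac{c\,d\xi}{\mu(\xi)-\pi^-}\le1,\qquad
\int_I\frac{c\,d\xi}{\pi^+-\mu(\xi)}\le1. \tag{10}$$

*Let $w$ be the image under $\mu(\cdot)$ of the measure $c\,d\xi/(\mu(\xi)-\pi^-)$, completed to a probability measure by an atom at $\pi^-$. Algorithm 1 with this $w$ has $G\ge cG^o$. Without EVs, the second condition is unnecessary.*

*Proof.* The simulated decisions are bounded Borel functions of $\mu$, so their averages exist. The second condition in (10) says $\int\kappa\,dw\le1$, which gives $\sum_t\hat v_{it}\le Y_i$. Averaging preserves the charger limits and the bounds on the SoC and its increments. Thus $(e,\hat v)$ is a plan.

An increment $\delta$ requires the operation $\max\{\delta/\eta_c,\eta_d\delta\}$, which is convex in $\delta$. Hence $u_t\ge\int u^\mu_t\,dw$. Proposition 1 and Jensen's inequality give $G\ge\int\Phi(e^\mu,v^\mu)\,dw$.

Apply (9) to the oracle's plan $(e',v')$ and use $l_t(\mu(\xi))\ge l_t(\xi)$:

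$$G\ge\sum_t\Big[\pi^-u'_t+c\int_I\min\{u'_t,l_t(\xi)+V'_t\}\,d\xi\Big]+s'_T\int\beta_\mu\,dw.$$

Since $\pi^-u'_t=c\pi^-u'_t+c\int_{\pi^-}^{\pi^-/c}u'_t\,d\xi$, each bracket is at least $cF_t(u'_t,V'_t)$, whatever the sign of $u'_t$.

Let $\hat\beta=\beta/\eta_d\in[\pi^-,\pi^+]$. Then $\min\{\hat\beta,\mu\}\ge\pi^-$ for every price $\mu$, and $\min\{\hat\beta,\mu(\xi)\}=\mu(\xi)$ for $\xi\le\hat\beta$. So

$$\int\beta_\mu\,dw\ge\eta_d\big(\pi^-+c[\hat\beta-\pi^-/c]^+\big)\ge c\beta.$$

We conclude that $G\ge c\,\Phi(e',v')\ge cG^o$. ∎

For Theorem 1, take $c=c_\star$ and $\mu(\xi)=\min\{\xi,\bar\mu\}$. Since $\pi^-/c_\star=\pi^-+\Delta a$, the integrals in (10) are

$$c_\star\Big(\ln\frac{\bar p}a+\frac{1-\bar p}{\bar p}\Big)
\quad\text{and}\quad
c_\star\Big(\ln\frac{1-a}{1-\bar p}+1\Big).$$

Both equal $1$ by (7), and $w$ is the measure of Section IV.

For the finite version, round $\mu(\xi)-\pi^-$ down to the grid $\Delta a(1+\epsilon)^k$, $k\ge0$. Take $c=\max\{c_\star/(1+\epsilon),\pi^-/\pi^+\}$. Rounding increases $1/(\mu-\pi^-)$ by a factor of at most $1+\epsilon$ and does not increase $1/(\pi^+-\mu)$, so (10) still holds. The number of prices, including $\pi^-$, is at most $2+\ln(\bar p/a)/\ln(1+\epsilon)$, and $\ln(\bar p/a)\le1/c_\star$. ∎

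### D. A family of hard systems

Fix $0=p_0<p_1<\dots<p_H<1$ and $f_0,\dots,f_H\ge0$. Define

$$m_j=\frac1{1-p_j},\quad n_0=1,\quad n_j=m_j-m_{j-1}\ (j\ge1),\quad
N_j=\sum_{k\ge j}(n_k+f_k),\quad \gamma=\max_jp_jN_j.$$

**Proposition 3.** *For every $\epsilon>0$, there is a system of the kind described in Theorem 2 in which $\mathbb E\,G^o>0$ and every causal policy has $\mathbb E\,G\le(\rho+\epsilon)\mathbb E\,G^o$, where*

$$\rho=\frac{bN_0+1+\gamma}{bN_0+m_H+\sum_jp_jf_j}. \tag{11}$$

*If all $f_j=0$, its only loads are EVs.*

*Proof.* Let $K$ be a large integer. Constants in $O(\cdot)$ do not depend on $K$.

**Devices.** Take $B=\bar e=\underline e=\eta_c=\eta_d=1$, $s_0=0$, and any $\alpha,\beta$ satisfying (2). Number the leaves of a complete $K$-ary tree of height $H$ from left to right as $1,\dots,K^H$. Let $\omega_j(i)$ be the last leaf below the height-$j$ ancestor of leaf $i$, so that $\omega_0(i)=i$. Put

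$$L_j(i)=K^{(H+1)\omega_j(i)+j},\qquad \bar v_i=K^{-(H+1)i},\qquad Y=K/N_0.$$

The horizon consists of periods $1,\dots,K^H$, and period $i$ has $KL_H(i)$ intervals. EV $i$ has demand $Y$ and limit $\bar v_i$. It is connected from time $0$ to the end of period $i$. Its demand is feasible because $Y\le K\le KL_H(i)\bar v_i$.

During period $i$, each $j$ with $f_j>0$ contributes a load $d_{jt}\in[0,1/L_j(i)]$ of marginal utility $\pi^-+\Delta p_j$. Together these loads form a concave $U_t$.

**Generation.** For $j=1,\dots,H$, mark each node of height $j-1$ independently with probability $n_j/m_j=1-m_{j-1}/m_j$. A node is *clear* if neither it nor any ancestor is marked. Let $M=K^H/m_H$ be the expected number of clear leaves.

If leaf $i$ is clear, period $i$ starts with $K$ consecutive *cycles*. Each cycle independently has type $j$ with probability $(n_j+f_j)/N_0$ and then lasts $L_j(i)$ intervals. Generation is $1$ in the first interval of every cycle and $0$ at all other times. Thus $\mathbb E\sum_tr_t=KM=YMN_0$.

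**Upper bound for causal policies.** By conditioning on its random choices, we may take the policy to be deterministic. We also give it extra information. At the start of period $i$, it learns the marks on the path from leaf $i$ to the root. When a cycle has ended, it learns this fact and the cycle's type.

Writing $P(z)=\pi^-z+\Delta[z]^+$ in (3) gives

$$\frac G\Delta\le b\sum_tr_t+\sum_t\Big(V_t+\sum_jp_jd_{jt}-[z_t]^+\Big)+1.$$

Let $\theta_{it}$ be the probability that leaf $i$ is not clear, given the information at $t$. Each EV at a clear leaf receives at most $Y$, and $v_{it}$ is determined by the information at $t$. Therefore

$$\frac{\mathbb E\,G}\Delta\le YM(bN_0+1)+\mathbb E\sum_tg_t+1,\qquad
g_t=\sum_i\theta_{it}v_{it}+\sum_jp_jd_{jt}-[z_t]^+. \tag{12}$$

Call $\theta_{it}$ and $p_j$ the *weights* of the devices. With $x_t=V_t+d_t$, energy balance gives

$$g_t\le x_t-[z_t]^+\le r_t+s_t-s_{t+1}. \tag{13}$$

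The part of a period outside cycles is one stretch with $r_t=0$. By (13), it contributes at most $1$ to $\sum_tg_t$. All such stretches contribute $O(M)$.

Now condition on the information at the start of a cycle in period $i$. EVs $i'<i$ have left. If $i'\ge i$ and the lowest common ancestor of $i$ and $i'$ has height $j$, then that ancestor is clear. The $j$ nodes below it on the path to $i'$ are unrevealed. Hence, throughout the cycle,

$$\theta_{i't}=1-\prod_{k=1}^j\frac{m_{k-1}}{m_k}=p_j.$$

Index the intervals of the cycle by $h=1,\dots,L_H(i)$, and let $j(h)=\min\{j:h\le L_j(i)\}$. The cycle reaches $h$ with probability $R_h=N_{j(h)}/N_0$. While the cycle continues, the policy learns only that it continues. So the values $x_h,z_h,s_h$ that occur if $h$ is reached are deterministic.

The devices of weight above $p_j$ are the EVs $i'>\omega_j(i)$ and the loads $j'>j$. In $L_j(i)$ intervals, they can absorb at most

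$$\sum_{k\ge1}K^{j-(H+1)k}+\sum_{k\ge1}K^{-k}\le\frac2{K-1}.$$

Also $x_1=O(1/K)$, by the device limits. The expected contribution of the cycle to $\sum_tg_t$ is therefore at most

$$\sum_{h\ge2}R_h\big(p_{j(h)}x_h-[z_h]^+\big)+O(1/K).$$

Let $\phi_h=\min\{\gamma/N_0,R_h\}$. This sequence is nonincreasing, and $R_hp_{j(h)}\le\phi_h\le R_h$. By (13) and summation by parts, the last sum is at most

$$\sum_{h\ge2}\phi_h\big(x_h-[z_h]^+\big)\le\sum_{h\ge2}\phi_h(s_h-s_{h+1})\le\phi_2s_2\le\frac\gamma{N_0}.$$

There are $KM$ cycles in expectation, so (12) becomes

$$\mathbb E\,G/\Delta\le YM\big(bN_0+1+\gamma+O(1/K)\big). \tag{14}$$

**Lower bound for the oracle.** By Proposition 1, it suffices to exhibit a plan. In each cycle, use the battery to release the pulse evenly, at rate $u_t=1/L_j(i)$. Independently label a type-$j$ cycle an *EV cycle* with probability $n_j/(n_j+f_j)$, and a *load cycle* otherwise.

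By (4), every cycle contributes $\pi^-$ to $\Phi$. A load cycle contributes at least $\Delta p_j$ more. An EV cycle contributes at least $\Delta$ more per unit assigned to EVs. Its unit can be split arbitrarily among EVs $i,\dots,\omega_j(i)$, since each has a limit of at least $1/L_j(i)$.

Assign the type-$0$ EV cycles of period $i$ to EV $i$, up to its demand. In a clear period their number is binomial with mean $Y$, so the expected excess is at most $\sqrt K$.

For $j\ge1$, condition on a given node of height $j$ being clear, and number its children $k=1,\dots,K$. Let $X_k$ count the type-$j$ EV cycles in periods below child $k$. Let $Z_k=YK^{j-1}$ if child $k$ is marked, and $Z_k=0$ otherwise. The pairs $(X_k,Z_k)$ are independent and identically distributed in $[0,K^j]^2$, and

$$\mathbb E X_k=\frac{K^{j-1}}{m_j}\cdot\frac{Kn_j}{N_0}=\mathbb E Z_k.$$

Supply $X_k$ can serve the EVs below any marked child $k'>k$, whose total demand is $Z_{k'}$. Moreover $X_kZ_k=0$. Assigning greedily from right to left leaves unassigned exactly

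$$\max_k\Big[\sum_{k'\ge k}(X_{k'}-Z_{k'})\Big]^+.$$

By Doob's $L^2$ maximal inequality, this has expectation at most $2K^{j+1/2}$.

The assignments do not conflict. An EV at a clear leaf is used only by type $0$. Any other EV is used only for the parent of the highest marked node on its path. There are $K^{H-j}$ nodes of height $j$, so the total expected unassigned energy is $O(K^{H+1/2})=O(YM/\sqrt K)$. Since $\sum_jn_j=m_H$,

$$\mathbb E\,G^o/\Delta\ge YM\Big(bN_0+m_H+\sum_jp_jf_j-O(K^{-1/2})\Big). \tag{15}$$

For large $K$, (14) and (15) give the claimed ratio.

**Markov generation.** Replace $r_t$ by $r_t+\epsilon'\sum_{t'\le t}2^{-t'}r_{t'}$, with $0<\epsilon'<1/2$. The new value encodes exactly $r_0,\dots,r_t$, so the new process is Markov and carries the same information. The feasible schedules are unchanged, and each gain changes by at most $2\epsilon'\pi^+T$. Choose $\epsilon'$ small enough. ∎

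### E. Proof of Theorem 2

Let $\bar m=1/(1-\bar p)$, $\gamma_\star=(\bar m-1)^2$, and $\Gamma=1/c_\star$. Define

$$f(p)=\frac{\gamma_\star}{p^2}-\frac1{(1-p)^2}\quad\text{on }[a,\bar p],$$

and $f=0$ elsewhere. The displayed expression is nonnegative exactly when $p\le\bar p$, for $p\in(0,1)$. Take a grid ending at $p_H=1-1/\bar m^2$, and let $f_0=0$ and $f_j=\int_{p_{j-1}}^{p_j}f$. Then $N_0=1+N(0)$ and $N_j=N(p_{j-1})$ for $j\ge1$, where

$$N(p)=\bar m^2-\frac1{1-p}+\int_p^1f.$$

We have $N(\bar p)=\gamma_\star/\bar p$. The derivative of $N(p)-\gamma_\star/p$ is nonnegative below $a$, zero on $(a,\bar p)$, and nonpositive above $\bar p$. Hence $pN(p)\le\gamma_\star$, with equality on $[a,\bar p]$, and

$$N_0=\frac{\gamma_\star}a+\frac1{1-a}.$$

As the mesh tends to zero, $\gamma\to\gamma_\star$, and $m_H+\sum_jp_jf_j$ tends to

$$\bar m^2+\int_a^{\bar p}pf(p)\,dp
=\bar m^2+\gamma_\star\ln\frac{\bar p}a-\bar m+\frac1{1-a}+\ln\frac{1-a}{1-\bar p}.$$

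By (7), the two logarithms equal $\Gamma-1/(\bar m-1)$ and $\Gamma-1$. The right side is therefore

$$\Gamma(1+\gamma_\star)+\gamma_\star+\frac a{1-a}=\Gamma(1+\gamma_\star)+aN_0.$$

Since $a+b=\Gamma b$, the denominator of (11) tends to $\Gamma(bN_0+1+\gamma_\star)$. Thus $\rho\to c_\star$, and Proposition 3 completes the proof. ∎

### F. Proof of Theorem 3

*Part 1.* Here $\kappa(\mu)=1$, so $(e^\mu,v^\mu)$ is a plan. For the oracle's plan, put $x_t=\min\{u'_t,l_t(\mu)+V'_t\}\le u'_t$. Proposition 1, inelasticity, and (9) give

$$G^o\le\sum_t\big[\pi^-(u'_t-x_t)+\pi^+x_t\big]+\beta s'_T,\qquad
G\ge\sum_t\big[\pi^-(u'_t-x_t)+\mu x_t\big]+\beta_\mu s'_T.$$

By (2), $\beta_\mu\ge\beta\mu/\pi^+$. Hence $G\ge(\mu/\pi^+)G^o$.

For the converse, take all $f_j=0$ and $m_H=4$ in Proposition 3. Then $N_0=4$ and $N_j=4-m_{j-1}$ for $j\ge1$. As the mesh tends to zero,

$$\gamma\to\max_{1\le m\le4}(1-1/m)(4-m)=1,\qquad
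\rho\to\frac{4b+2}{4b+4}=\frac{\pi^++\pi^-}{2\pi^+}.$$

*Part 2.* Proposition 2 with $c=c_0$ and $\mu(\xi)=\xi$ gives the guarantee, since $c_0\ln(1/a_0)=1$.

For the converse, delete all EVs and marks from the construction, so that every $n_j=0$ and $M=K^H$. The same proof gives (11) without the terms $1$ and $m_H$. Choose the $f_j$ so that $N_0=1$ and $N_j=\min\{1,a_0/p_j\}$ for $j\ge1$. Then $\gamma\le a_0$. As the mesh tends to zero and $p_H\to1$,

$$\sum_jp_jf_j\to a_0+a_0\ln(1/a_0)=a_0+a_0/c_0.$$

The limiting ratio is at most $(b+a_0)/(b+a_0+a_0/c_0)=c_0$. ∎

### G. Proof of Corollary 1

Use the construction with all $f_j=0$, $m_H=4$, and $K$ divisible by $4$. Replace each EV by $Y$ right vertices. Replace a type-$j$ cycle in period $i$ by a left vertex whose edges go to the copies of $i,i+1,\dots,\omega_j(i)$, in this order.

Fix a deterministic fractional algorithm, with the same extra information as before, and condition on the past of one left vertex. The values it would give to successive edges, should they appear, are fixed and sum to at most $1$.

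Consider an edge to a copy of $i'$, where $i$ and $i'$ have their lowest common ancestor at height $j$. The edge appears with probability $N_j/N_0$. Independently, $i'$ fails to be clear with probability $p_j$. So each left vertex sends at most $\gamma/N_0$ to nonclear leaves in expectation.

Clear leaves absorb at most $YM$ in expectation, so the algorithm's expected value is at most $YM(1+\gamma)$. The assignment behind (15) is a matching of expected size $YM(4-O(K^{-1/2}))$. Let $K\to\infty$ and then refine the grid, so that $\gamma\to1$. Conditioning on internal randomness extends the bound to randomized algorithms. ∎

## Appendix B: Algorithm

**Algorithm 1: Averaged myopic rules with procrastination**

*Initialization:* Compute $w$ from (7), and set $s^\mu_0=s_0$ for every $\mu$ in its support.

*In each interval $t$:*

1. Observe $r_t$, $U_t$, and any newly connected EVs.
2. Advance each rule $\mathcal M_\mu$, using (6), to obtain $s^\mu_{t+1}$ and $v^\mu_{it}$.
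3. Set $\delta_t=\int s^\mu_{t+1}\,dw-s_t$ and $e_t=\max\{\delta_t/\eta_c,\ \eta_d\delta_t\}$.
4. Set $\hat v_{it}=\int v^\mu_{it}\,dw$.
5. Apply $e_t$, and choose $v_{it}$ and $d_t$ by (5).
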